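# Removing Guesses from Probabilistic Shift-Reduce Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic shift-reduce automaton may keep guesses about the future on its stack. A *history-based* automaton may not: its stack is a function of the moves made so far. We determine, up to a constant power, how many stack symbols a history-based automaton needs in the worst case to come within $\varepsilon$ nats per node of a distribution on binary trees with $\ell$ labels. With $K=\lceil(\ln\ell)/\varepsilon\rceil$, the answer is $\binom{m^3+K}{K}$ for a shift-reduce automaton with $m$ symbols, and $\binom{n+K}{K}$ for a Chomsky normal form grammar with $n$ hidden nonterminals. This holds when $\varepsilon$ is below an absolute constant, $m$ and $n$ are above one, and $4\le\ell\le m,n$. When the nonterminals are visible, a parser that sees the top $k\ge2$ stack entries need lose at most $(\ln n)/(k-1)$ nats per word. For fixed $k$ this is asymptotically sharp.

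## 1 Introduction

A shift-reduce model can use its stack in two ways. It can record features of the structure already built, as do the models of Black et al. (1992) and Chelba and Jelinek (1998). Such a model can be trained by counting moves in a treebank. Or it can record random commitments about structure still to come, which no treebank shows.

Abney, McAllester and Pereira (1999), henceforth AMP, proved that the standard shift-reduce automaton of a probabilistic context-free grammar (PCFG) cannot always be weighted to reproduce the grammar. They also proved that some other shift-reduce automaton always reproduces its string distribution. That automaton is of the second kind: each shift guesses a production. We ask what such guesses are worth. If an automaton must generate the same trees and may not guess, how close can it come, and at what size?

It cannot always be exact. Suppose a grammar secretly chooses a coin of bias $1/3$ or $2/3$ and generates a right-branching string of tosses. A guessing automaton chooses the coin and copies it into each stack symbol. Without guessing, the probability of the next toss takes infinitely many values, and a finite automaton has only finitely many. We therefore allow a small loss of log-likelihood per node.

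The simplest remedy is to look deeper into the stack. Theorem 3 gives the worst-case loss of this remedy when all categories are visible. For the standard parser, which sees two entries, the loss on trees is $\ln n-O(1)$ nats per word.

Hidden categories are harder, because evidence about a category is spread over an arbitrarily large subtree. Theorem 5 shows that every PCFG can nevertheless be approximated without guessing, on every tree at once and with no mixing assumption. Lemma 7 constructs automata that are hard to approximate. Theorem 8, the main theorem, shows that the two bounds meet. For large $m$ and $n$ and small $\varepsilon$, the number of symbols needed includes these cases:

| | automaton, $m$ symbols | grammar, $n$ nonterminals |
|---|---|---|
| $\ell$ and $\varepsilon$ fixed | $m^{\Theta(1/\varepsilon)}$ | $n^{\Theta(1/\varepsilon)}$ |
| $\ell$ equal to the size, $\varepsilon$ fixed | $m^{\Theta((\log m)/\varepsilon)}$ | $n^{\Theta((\log n)/\varepsilon)}$ |
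| $\ell$ fixed, $\varepsilon\le\text{size}^{-4}$ | $(1/\varepsilon)^{\Theta(m^3)}$ | $(1/\varepsilon)^{\Theta(n)}$ |

The exponent $m^3$ exceeds the number of pairs of symbols that the automaton can inspect, so it is an effect of the stack and not of finite-state memory. It implies that a PCFG may need $\Omega(m^3)$ nonterminals even to approximate the tree distribution of an $m$-symbol automaton, at tolerance $m^{-3}$ (corollary 9).

Earlier work on parsing strategies concerns exact equivalence. Nederhof and Satta (2006) give conditions under which a strategy can be made probabilistic, and show that LR parsing cannot. Nederhof and McCaffery (2014) derive deterministic parsers from PCFGs, and Li and Risteski (2021) show limits on parsing with restricted context. Without probabilities, it is known that a stack raises the cost of determinization (Alur and Madhusudan, 2009) and that the triple construction is essentially optimal (Goldstine et al., 1982).

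The closest quantitative work is on hidden Markov models. Sharan et al. (2018) show that a window of $(\ln n)/\varepsilon$ observations gives average loss $\varepsilon$, and that a constant fraction of this length is necessary; see also Han et al. (2024). Theorem 3 carries their accounting of information over to stacks. Marzen and Crutchfield (2017) bound predictive memory by coarse-graining beliefs, an idea we also use. The difficulty specific to a stack is that old beliefs are buried and later resurface, and sections 5 and 6 deal with this.

## 2 Grammars and Labeled Trees

Fix $\ell$ *labels*, divided into leaf labels $a$ and branch labels $c$, with at least one of each kind. A leaf label determines a word. A *tree* $t$ is a finite binary tree labeled accordingly. It has $|t|$ nodes and $\mathrm{len}(t)$ leaves. Its postorder is a sequence of *moves*: a leaf is a shift, and a branching node is a reduce. A final move, *stop*, follows.

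All PCFGs are in Chomsky normal form, with $n$ nonterminals and start symbol $S$. Each production carries a label, and the same production may occur with several labels. Let $P_G(t)$ be the total probability of the derivations from $S$ whose labels form $t$. The grammar is *consistent* if these numbers sum to 1.

If lexical productions are labeled by their words and all binary productions share one label, then $t$ is a bare bracketing. In the *treebank labeling*, $X\to a$ has label $\langle X,a\rangle$ and $X\to YZ$ has label $X$.

Vectors are indexed by nonterminals and compared coordinatewise. Let $e_a(X)$ be the probability that $X$ uses a lexical production labeled $a$. Let $w_c(X,Y,Z)$ be the probability of $X\to YZ$ with label $c$, and put

$$c(u,v)(X)=\sum_{Y,Z}w_c(X,Y,Z)\,u(Y)\,v(Z).$$

Evaluating a tree with these operations gives its *inside vector* $\mathrm{in}(t)$, and $P_G(t)=\mathrm{in}(t)(S)$.

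We need the usual computation of prefix probabilities (Jelinek and Lafferty, 1991; Stolcke, 1995). Define the matrix $C$ by $Cu=\sum_c c(u,\mathbf 1)$, and suppose that $C^i\to0$. Define $L$ and $T(u)$ by

$$L=\sum_{i\ge0}C^i,\qquad T(u)v=\sum_c L\,c(u,v).$$

Since $\sum_a e_a=\mathbf 1-C\mathbf 1$, we have $L\sum_a e_a=\mathbf 1$. Also $T(u)\mathbf 1=LCu=Lu-u$.

A *frame* $F=(\alpha;u_1,\dots,u_j)$, with $j\ge1$, consists of a nonnegative row vector $\alpha$, its *base*, and nonnegative column vectors $u_i$, its *entries*. Put

$$\alpha_i=\alpha\,T(u_1)\cdots T(u_{i-1}),\qquad \Phi(F)=\alpha_jLu_j .$$

We call $\Phi(F)$ the *weight* of $F$. The identities above give

$$\sum_a\Phi(\alpha;u_1,\dots,u_j,e_a)=\Phi(F)-\alpha_ju_j, \tag{1}$$

$$\sum_c\Phi(\alpha;u_1,\dots,u_{j-2},c(u_{j-1},u_j))=\alpha_ju_j\qquad(j\ge2). \tag{2}$$

Write $\delta_X$ for the unit row vector at $X$.

**Lemma 1** *Suppose every nonterminal generates a finite tree with probability 1. Consider a sequence of moves that builds the subtrees $t_1,\dots,t_j$. The probability that a tree generated from $X$ begins with these moves is $\Phi(\delta_X;\mathrm{in}(t_1),\dots,\mathrm{in}(t_j))$.*

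**Proof:** Leftmost branches are finite, so $C^i\to0$. Give the empty stack weight 1. Give each shift or reduce the ratio of the new weight to the old as its probability. When $j=1$, give stop the probability $u_1(X)/\Phi$. By (1) and (2) this defines a stochastic process. Its probabilities telescope, so it generates $t$ with probability $\mathrm{in}(t)(X)$. These numbers sum to 1, so the process is the grammar's. ∎

## 3 Shift-Reduce Automata

We use AMP's shift-reduce automata, with the state written on top of the stack and with labeled transitions. An automaton has a finite set $\Gamma$ of symbols, including a symbol $\bot$ that no transition creates. It starts with the stack $\bot\bot$. The top two symbols $YZ$ determine a probability distribution over transitions of three kinds:

- a shift $YZ\to YZX$, carrying a leaf label;
- a reduce $YZ\to X$, carrying a branch label, if $Y\neq\bot$;
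- stop, if $Y=\bot\ne Z$.

Let $P_M(t)$ be the probability that the automaton $M$ makes the moves of $t$. We call $M$ *consistent* if it stops with probability 1. It is *history-based* if each pair $YZ$ has at most one transition with each label. In that case the moves determine the stack.

We use two notions of approximation. A model $M$ *$\varepsilon$-dominates* $P$ if

$$P_M(t)\ge e^{-\varepsilon|t|}P(t)\qquad\text{for all }t.$$

When $P$ is a probability distribution with $E_P|t|<\infty$, the model is *$\varepsilon$-close* to $P$ if

$$D(P\,\|\,P_M)\le\varepsilon\,E_P|t|,$$

where $D$ is the Kullback–Leibler divergence in nats. Domination implies closeness. Our general upper bound gives domination, and our lower bound rules out closeness.

The next lemma is the triple construction followed by AMP's renormalization.

**Lemma 2** *For each consistent shift-reduce automaton $\mathcal A$ with $m$ symbols there is a PCFG $G$, with the same labels and at most $m^3+1$ nonterminals, such that $P_G=P_{\mathcal A}$.*

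**Proof:** For each shift $YZ\to YZX$, give $[YZX]$ a lexical production with the same label and weight. For each reduce $X'X''\to X$ and all $Y,Z$, include

$$[YZX]\to[YZX']\,[ZX'X'']$$

with the label and weight of the reduce. By induction, the weight of $t$ from $[YZX]$ is the probability that the automaton, starting from $YZ$, next builds $t$ and leaves $YZX$. Give $S$ the productions of each $[\bot\bot X]$, multiplied by the probability of stopping at $\bot X$. The weight of $t$ from $S$ is then $P_{\mathcal A}(t)$.

Discard the nonterminals that occur in no complete derivation of positive weight. Each remaining nonterminal has a positive total weight, its norm, which is finite because $S$ has norm 1. Multiply each production by the norms of its right-hand nonterminals and divide by the norm of its left-hand side. The result is a PCFG, and the weights of complete derivations are unchanged. ∎

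## 4 Windows

In this section the labeling is the treebank labeling. A *$k$-window parser*, for $k\ge2$, chooses each move according to the categories of the top $k$ stack entries, padded with $\bot$. It is a history-based automaton with at most $(n+1)^{k-1}$ symbols, each listing $k-1$ consecutive categories. The weightings of the standard shift-reduce automaton are 2-window parsers. Let $\Delta_k$ be the infimum of $D(P_G\|P_M)$ over all $k$-window parsers $M$, consistent or not.

**Theorem 3** *For every consistent PCFG with $n$ nonterminals and finite expected length,*

$$\sum_{k\ge2}\Delta_k\le E\,\mathrm{len}(t)\cdot\ln n,\qquad\text{and hence}\qquad \frac{\Delta_k}{E\,\mathrm{len}(t)}\le\frac{\ln n}{k-1}.$$

*For all $k,q\ge2$ there are such grammars with $q^{k-1}+q$ nonterminals for which $\Delta_k/E\,\mathrm{len}(t)$ comes arbitrarily close to $\ln q$ or exceeds it.*

**Proof:** Delete unreachable nonterminals, so that lemma 1 applies. Let $P_X$ be the process of moves started from $X$, and let $\bar P$ be the average of these processes. Every inside vector is now a multiple of a unit vector. So under $P_X$, and under $\bar P$, the next move depends only on the categories on the stack.

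Let $M_k$ follow $P_S$ while the stack has fewer than $k$ entries. Otherwise let it apply $\bar P$ to the top $k$ entries as though they were the whole stack.

Call a node a *goal* if it is the root or a right child. Every leaf is the first leaf of exactly one goal. At a moment when the stack has at least $k$ entries, let $\xi$ be the goal with the same first leaf as the $k$th entry from the top, and let $X$ be its category. The top $k$ entries are the part of $\xi$'s subtree built so far. Since $k\ge2$, the next move also belongs to this subtree. Given the past and $X$, that move has distribution $P_X(\cdot\mid\text{top }k)$. The chain rule and the convexity of $D$ give

$$D(P_G\|P_{M_k})\le E\sum_{\text{such moments}}D\big(P_X(\cdot\mid\text{top }k)\,\big\|\,\bar P(\cdot\mid\text{top }k)\big).$$

Sum over $k$ and group the terms by $\xi$. Each moment in the construction of $\xi$'s subtree is charged to $\xi$ for at most one $k$. Given that $\xi$ exists and has category $X$, its subtree has distribution $P_X$. By the chain rule, its expected charge is at most $D(P_X\|\bar P)\le\ln n$. There are $\mathrm{len}(t)$ goals, which proves the first inequality. The second follows because $\Delta_k$ is nonincreasing in $k$.

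For the lower bound take $q$ words, preterminals $W_a\to a$, and a nonterminal $X_h$ for each string $h$ of $k-1$ words. Any $X_h$ can be the start symbol. Let $X_h\to\#$ have probability $\theta$. Let $X_h\to W_aX_{h'}$ have probability $(1-\theta)/q$, where $h'$ is $ha$ without its first word.

The words $a_1,a_2,\dots$ before $\#$ are independent and uniform. At the reduce that absorbs $a_i$, for $i\ge k$, the window reveals only $a_{i-k+2},\dots,a_i$. The label of that reduce is determined by the past and contains $a_{i-k+1}$. Each such reduce therefore costs every $k$-window parser at least $\ln q$ in expectation. As $\theta\to0$, the expected number of these reduces divided by the expected length tends to 1. ∎

## 5 Rounding

We return to arbitrary labelings. In this section and the next, fix $0<\varepsilon\le1$ and put

$$K=\lceil(\ln\ell)/\varepsilon\rceil,\qquad B=\binom{n+K}{K},\qquad\lambda=1+n/K.$$

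Note that $\lambda^K\le B$.

Let $\mathcal N$ be the set of probability vectors $(\mathbf 1+\kappa)/(n+K)$, where $\kappa$ is a nonnegative integer vector with sum $K$. Then $|\mathcal N|\le B$. Every probability vector $\pi$ satisfies $\pi\le\lambda q$ for some $q\in\mathcal N$: choose $\kappa\ge\lfloor K\pi\rfloor$. Fix one such choice, $q(\pi)$.

Assume for now that all $e_a(X)$ and $w_c(X,Y,Z)$ are positive. Then $C$ has row sums below 1, and $L$ is finite and positive. Consistency is not needed.

We describe a process with real-valued memory. Its stack has one positive vector for each subtree built, and is divided into consecutive nonempty frames. It maintains two invariants.

- **(I1)** Each entry is at least the inside vector of its subtree.
- **(I2)** The bottom frame has base $\delta_S$. A frame directly above $(\alpha;u_1,\dots,u_j)$ has base at least $\alpha_{j+1}$.

Write $\Phi$ for the weight of the top frame $(\alpha;u_1,\dots,u_j)$.

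**Moves.** A shift appends $e_a$ to the top frame. A reduce replaces the top two entries $u,v$ by $c(u,v)$. If $v$ was alone in its frame, that frame disappears, and we call the reduce *crossing*. Moves preserve both invariants.

The first move is $a$ with probability $\delta_SLe_a$. After that, a shift has probability $\Phi_{\rm new}/\Phi$. By (1), this leaves probability $\alpha_ju_j/\Phi>0$. If the whole stack has one entry, the remainder goes to stop. Otherwise it is divided among the reduces in proportion to their values of $\Phi_{\rm new}$.

These values sum to $\alpha_ju_j$ for a reduce within a frame, by (2). For a crossing reduce they sum to at most $\alpha_ju_j$, by (2) and (I2). So every shift and reduce has probability at least $\Phi_{\rm new}/\Phi$.

**Roundings.** Between moves, the process may apply either of two operations to the top frame. Products and quotients of vectors in their definitions are coordinatewise.

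- To *round the top*, put $\gamma=\alpha_jL$ and $q=q(\gamma u_j/\Phi)$. Replace $u_j$ by $\lambda\Phi q/\gamma$.
- To *cut below entry $i$*, where $2\le i\le j$, put $\beta=T(u_i)\cdots T(u_{j-1})Lu_j$ and $q=q(\alpha_i\beta/\Phi)$. Split off $u_i,\dots,u_j$ as a new frame with base $\lambda\Phi q/\beta$.

In the first case the new entry is at least $u_j$. In the second the new base is at least $\alpha_i$. So both operations preserve the invariants. Each multiplies $\Phi$ by exactly $\lambda$.

**Lemma 4** *If the process performs $\nu$ roundings along the moves of $t$, it generates $t$ with probability at least $\lambda^{-\nu}P_G(t)$.*

**Proof:** The probability of the final stop is $u_1(S)/\Phi\ge P_G(t)/\Phi$, by the invariants. The bounds $\Phi_{\rm new}/\Phi$ for the earlier moves telescope, except for one factor $\lambda$ per rounding. ∎

Multiplying a base or an entry by a positive scalar changes neither the move probabilities nor the choices of $q$. To simulate the process it is therefore enough to know each vector up to scale.

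## 6 A Finite Stack Alphabet

**Theorem 5** *For every PCFG $G$ with $n$ nonterminals and $\ell$ labels, and every $0<\varepsilon\le1$, there is a consistent history-based automaton with $O(\ell^3B^{22})$ symbols that $\varepsilon$-dominates $P_G$.*

A rounded vector is not determined by its point $q$ alone. It also depends on $\gamma$ or $\beta$, which may depend on earlier roundings. The proof schedules the roundings so that these dependencies do not accumulate. We first deal with consistency.

**Lemma 6** *Let $M$ be history-based, and suppose that every reachable configuration after the first allows a reduce or stop with positive probability. For $0<\eta\le1$, some consistent history-based automaton with $O(|\Gamma|/\eta^2)$ symbols $\eta$-dominates $P_M$.*

**Proof:** Let $J=\lceil2/\eta^2\rceil$. Add to each symbol the number $i$ of reduces since the last shift, capped at $J$. Except at the first move, multiply the shift probabilities by $e^{-\eta(i+1)}$ and scale up the other probabilities to compensate. A tree loses a factor of at most $e^{\eta|t|}$.

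After any shift, whatever the past, the automaton either stops or makes a run of reduces. The length of the run stochastically dominates a variable $\rho$ with

$$\Pr(\rho\ge J)=\prod_{i=1}^J(1-e^{-\eta i})\ge e^{-\pi^2/(6\eta)},\qquad E[\rho\mid\rho\ge J]=J+e^{\eta(J+1)}-1 .$$

The inequality uses $\int_0^\infty-\ln(1-e^{-\eta x})\,dx=\pi^2/(6\eta)$. Hence $E\rho\ge e^{(2-\pi^2/6)/\eta}>1$. The stack height is dominated by a random walk with steps $1-\rho$ and negative drift, so the automaton stops almost surely. ∎

**Proof of theorem 5:** Mix the productions of each nonterminal with the uniform distribution on all labeled productions, giving the original weight $e^{-\varepsilon/3}$. The new grammar is positive and $(\varepsilon/3)$-dominates $P_G$. We run the process of section 5 on it.

*The schedule.* Let $k=\lceil6(\ln\lambda)/\varepsilon\rceil$. Divide the moves into *epochs*. An epoch ends after its $k$th move or after a crossing reduce, whichever comes first. An entry is *fresh* if its whole subtree was built in the current epoch. Fresh entries form a top segment of the stack.

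At the end of the first epoch we do nothing, and regard the bottom frame as created at that time. At the end of each later epoch we cut below the lowest fresh entry if there is one. Otherwise we round the top. The cut is legal, because after the first epoch the first entry of a frame is never fresh.

At most $|t|/k$ epochs reach $k$ moves. A crossing reduce leaves no fresh entry, so there are at most $|t|/k$ cuts. Each crossing reduce destroys a frame made by a cut. There are thus at most $2|t|/k$ roundings, and by lemma 4 they cost a factor of at most $e^{\varepsilon|t|/3}$.

*Codes.* When a frame is created, its entries are exact inside vectors, built by at most $k$ moves. Its base is either $\delta_S$ or proportional to $q/\beta$, where $\beta$ is computed from those entries. So the frame as created is determined up to scale by its *record*: those moves, together with $q$ or a mark for the bottom frame.

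A move or a rounding of the top never alters a base. If it produces a non-fresh entry, that entry is on top of the stack. Fresh entries go into a new frame when their epoch ends. By induction, in every frame the base and all non-fresh entries except the highest are as they were at creation.

At the start of an epoch after the first, therefore, the top frame is in one of two conditions. Either it has just been created, or it consists of its first $j-1$ original entries and a newly rounded entry proportional to $q'/(\alpha_jL)$. In both cases it is determined up to scale by a *header* consisting of its record, the number $j\le k$, and $q'$ or a blank. The first epoch has a special header.

The *code* of a moment is the header of the current epoch together with the moves made so far in that epoch. It is taken after any rounding due at that moment. The code determines the top frame up to scale, and determines which entries are fresh.

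*The automaton.* For each stack entry, the automaton stores the code of the last moment at which that entry was on top. We must check that the top two symbols $YZ$ determine the move probabilities and the next code. Unless the top frame has a single entry and lies above another frame, $Z$ suffices. In the remaining case we claim that $Y$ describes the frame below.

Let $h$ be the height of the stack, and let $\tau$ be the last moment at which the height was $h-1$. Then $Y$ is the code of $\tau$, and describes the frame that ended at entry $h-1$ at that moment. Entries $1,\dots,h-1$ have not changed since. We need only exclude a later cut below one of them.

Entry $h$ contains the leaf shifted at move $\tau+1$, so it was fresh only during the epoch of that move. The frame boundary below entry $h$ was therefore made at the end of that epoch, by the only cut made then. In later epochs no entry at height $h$ or lower is fresh, so no cut falls below such an entry. This proves the claim.

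Thus $YZ$ determines both frames up to scale, along with the record of the lower one. It therefore determines the probabilities of the crossing reduces and the header that follows each. The automaton simulates the process exactly and is history-based.

*Size.* There are $O(B^2k\ell^{2k})$ codes. Moreover

$$k\le\ell^k\le\ell\lambda^{6K}\le\ell B^6,$$

so the number of codes is $O(\ell^3B^{20})$. Finally apply lemma 6 with $\eta=\varepsilon/3$. This multiplies the size by $O(\varepsilon^{-2})=O(K^2)=O(B^2)$. ∎

## 7 An Automaton That Is Hard to Approximate

We construct an automaton that generates a large random table and then reports on one hidden location in it. The location has three coordinates. Two wait on the stack beneath the table, and the third is carried out of the table in the top symbol. A history-based automaton must summarize the whole table in one symbol before it learns the location. The analysis is a direct-sum argument of the kind used for the index problem (Kremer et al., 1999).

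**Lemma 7** *Let $d,g,p,r\ge1$ and $b\ge2$ be integers, and put $N=dpg2^g$. There is a consistent shift-reduce automaton $\mathcal A$, with $2^d+2$ labels, at most $10(r+N)$ symbols and finite expected tree size, that has the following property. If $\varepsilon\le8^{-b}/(1000r^2p)$, then every history-based automaton that is $\varepsilon$-close to $P_{\mathcal A}$ has*

$$\log_2|\Gamma|>(b-1)\,r^2dpg/16 .$$

**Proof:** The leaf labels are $\#$ and the words in $\{0,1\}^d$. There is one branch label.

*The distribution.* A *list* is a left-branching constituent consisting of $\#$ followed by its items. The *table* is a list of matrices, a *matrix* is a list of rows, and a *row* is a list of independent uniform words from $\{0,1\}^d$. Before each possible item, a table or matrix ends with probability $1/(2r)$, and a row ends with probability $1/(2bpg)$.

A *probe* has a state $(j,\phi,u)\in\{1,\dots,d\}\times\mathbb Z_{pg}\times\{0,1\}^g$, so there are $N$ states. Initially $j$ and $u$ are uniform, and $\phi$ is a uniform multiple $\phi_0$ of $g$. On reading a word, if $\phi\in\{0,\dots,g-1\}$, the probe overwrites $u_\phi$ with bit $j$ of the word with probability $1/2$. In all cases it then increments $\phi$.

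Choose $y$ and $z$ uniformly from $\{1,\dots,r\}$. Let $\omega$ be the final state of a probe run on row $z$ of matrix $y$, or $\varnothing$ if that row does not exist. The sentence consists of $\#\#$, the table, and a report of $(\omega,z,y)$.

*The automaton.* A symbol for a table, matrix, row or word holds a *content*. This is a probe state or $\varnothing$, or, for tables and matrices only, "wait $i$" with $1\le i\le r$.

1. Shift $\#$ and push a symbol for $y$. Shift $\#$ and push a symbol for $z$. From this pair, shift $\#$ and push a table with content "wait $y$".
2. A table starts an item by shifting $\#$ and pushing a matrix. If the table's content is "wait 1", the matrix gets "wait $z$", with $z$ read from the symbol under the table. Otherwise it gets $\varnothing$.
3. A matrix starts an item by shifting $\#$ and pushing a row. If the matrix's content is "wait 1", the row gets a random initial probe state. Otherwise it gets $\varnothing$.
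4. A row shifts a random word and pushes a word symbol holding the updated content, with $\varnothing$ left unchanged. The next move reduces, copying this content into the row.
5. A finished row or matrix is reduced into its parent. A parent's content "wait $i$" becomes "wait $i-1$" if $i>1$. The content "wait 1" becomes the child's content if that is a probe state, and $\varnothing$ otherwise. Other contents are unchanged.

When the table ends, its content determines $\omega$. We number the values of $\omega$ from $0$ to $N$.

To *spell* an integer $v$, shift the word $v\bmod2^d$ and push $D_{\lfloor v/2^d\rfloor}$. A symbol $D_v$ with $v>0$ on top spells $v$, and $D_vD_0$ reduces to $D_0$. The automaton spells $\omega$ and absorbs the resulting $D_0$ into the table. It does the same for $z$, which lies directly below. It then reduces with the symbol for $z$, which exposes $y$. It spells and absorbs $y$, reduces, and stops. Five control symbols suffice for these steps.

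The total is at most $5r+5N+11\le10(r+N)$ symbols. The expected number of leaves is at most

$$3+2r+4r^2+8r^2bpg+(2+2pg)+2r\le16r^2bpg,$$

so $E|t|\le32r^2bpg$.

*Reduction to information.* Let $M$ be history-based with $D(P_{\mathcal A}\|P_M)<\infty$. Write the table as $(\Lambda,x)$, where $\Lambda$ gives the lengths of all lists and $x$ gives the words. Let $Z$ be the top symbol of $M$ when the table is complete. It is a function of $(\Lambda,x)$. The two symbols under it were written by the first two moves and are the same for every tree.

The end of the table is signaled by a shift of a word other than $\#$ at stack height 3. Hence $P_M$ factors into a subprobability distribution on tables and a subprobability distribution on reports that depends only on $Z$. With $R=(\omega,z,y)$, it follows that

$$D(P_{\mathcal A}\|P_M)\ge H(R\mid Z)-H(R\mid\Lambda,x)\ge I(R;x\mid Z,\Lambda). \tag{3}$$

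Fix $\Lambda$. A *field* is the sequence of bits found in one row, at one bit position $j$, in the words whose positions have one residue modulo $pg$. Call a row and its fields *long* if the row exists, has coordinates $y,z\le r$, and contains at least $bpg$ words. A long field has at least $b$ bits. Each of the $r^2$ candidate rows is long with probability at least $1/8$. So the expected number of long fields is at least $r^2dpg/8$.

The address $(y,z,j,\phi_0)$ is uniform on $r^2dp$ values and independent of the table. For a long row, $R$ and $\Lambda$ determine the address. The address selects a *block* of $g$ fields, one for each bit of $u$, and different addresses select disjoint blocks.

For a long field $f$, write its bits in reverse order after a binary point and continue with independent fair bits. This gives independent uniform variables $V_f\in[0,1]$. Let $\bar V_f=E[V_f\mid x]$. The difference $V_f-\bar V_f$ is independent of $x$ and has variance at most $4^{-b}/12$.

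A bit of $u$ ends up as a copy of the last bit of its field with probability $1/2$, of the preceding bit with probability $1/4$, and so on. Otherwise it keeps its uniform initial value. Given $x$, the bits of $u$ are thus independent with means $\bar V_f$. Introduce such a bit $U_f$ for every long field, using independent randomness.

Order the long fields block by block. Let $\mathcal C_f$ consist of $Z$ and the earlier bits $U_{f'}$ in the block of $f$. By the chain rule, for this $\Lambda$,

$$I(R;x\mid Z)\ge\frac1{r^2dp}\sum_{f\text{ long}}I(U_f;x\mid\mathcal C_f). \tag{4}$$

*Bounding one field.* Put $I_f=I(V_f;\mathcal C_f)$. We use Pinsker's inequality and the fact that the Gaussian maximizes differential entropy for a given variance (Cover and Thomas, 2006). Since $V_f$ has differential entropy 0, they give

$$I(U_f;x\mid\mathcal C_f)\ge2E\,\mathrm{Var}(\bar V_f\mid\mathcal C_f)\ge2\Big(\frac{e^{-2I_f}}{2\pi e}-\frac{4^{-b}}{12}\Big).$$

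If $I_f\le(b-1)\ln2$, the right side is at least $0.3\cdot4^{-b}$.

Given the earlier variables $V_{<f}$, the earlier bits $U_{<f}$ are independent of $(V_f,Z)$. Also $V_f$ is independent of $V_{<f}$. Hence $I_f\le I(V_f;Z\mid V_{<f})$, and

$$\sum_fI_f\le H(Z)\le\ln|\Gamma|.$$

So at most $(\log_2|\Gamma|)/(b-1)$ long fields have $I_f>(b-1)\ln2$.

Suppose that $\log_2|\Gamma|\le(b-1)r^2dpg/16$. On average over $\Lambda$, at least $r^2dpg/16$ fields then contribute $0.3\cdot4^{-b}$ or more to the sum in (4). The other terms are nonnegative. By (3), and since $b\le2^{b-1}$,

$$\frac{D(P_{\mathcal A}\|P_M)}{E|t|}\ge\frac{g\,4^{-b}/54}{32r^2bpg}>\frac{8^{-b}}{1000r^2p}.$$

So $M$ is not $\varepsilon$-close. ∎

## 8 The Main Theorem

Consider all consistent shift-reduce automata with at most $m$ symbols, at most $\ell$ labels and finite expected tree size. Let $H_{\rm aut}(m,\ell,\varepsilon)$ be the least $h$ such that each of them has an $\varepsilon$-close history-based automaton with at most $h$ symbols. Define $H_{\rm gr}(n,\ell,\varepsilon)$ in the same way for PCFGs with at most $n$ nonterminals.

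**Theorem 8** *Let $0<\varepsilon\le1/64000$ and $K=\lceil(\ln\ell)/\varepsilon\rceil$. For all $m$ and $n$ above an absolute constant,*

$$\log H_{\rm aut}(m,\ell,\varepsilon)=\Theta\Big(\log\binom{m^3+K}{K}\Big)\qquad\text{if }4\le\ell\le2^{\sqrt m},$$

$$\log H_{\rm gr}(n,\ell,\varepsilon)=\Theta\Big(\log\binom{n+K}{K}\Big)\qquad\text{if }4\le\ell\le n.$$

*The implied constants are absolute. The upper bounds are attained by consistent automata that $\varepsilon$-dominate the given distribution.*

**Proof:** For positive integers $x$ and $K$,

$$\log\binom{x+K}{K}=\Theta\Big(\min(x,K)\,\log\frac{2\max(x,K)}{\min(x,K)}\Big). \tag{5}$$

This changes by only a constant factor when $x$ or $K$ does.

The upper bound for grammars is theorem 5, because $\ell\le2^{\min(n,K)}\le B$. The upper bound for automata follows in the same way, using lemma 2 with $n=m^3+1$.

For the lower bound on automata, put

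$$d=\lfloor\log_2(\ell-2)\rfloor,\qquad r_0=\lfloor m/20\rfloor,\qquad p_0=\frac{r_0}{2d}.$$

Since $d\le\sqrt m$ and $m$ is large, $p_0\ge4$ and $\log p_0=\Theta(\log m)$. Put

$$P_1=r_0^2p_0,\qquad P_2=\frac1{64000\,\varepsilon},\qquad P=\min(P_1,P_2)\ge1 .$$

Then $dP_1=\Theta(m^3)$ and $dP_2=\Theta(K)$. Choose

$$r=\lfloor\min(r_0,\sqrt P)\rfloor,\qquad p=\lfloor P/r^2\rfloor,$$

so that $P/2\le r^2p\le P$.

If $\sqrt P\ge r_0$, then $p_0/p\ge P_1/P$. Otherwise $p\le4$. In both cases $p\le p_0$ and $\log(2p_0/p)=\Omega(\log(2P_1/P))$.

Let $g\ge1$ be largest with $g2^g\le2p_0/p$. Let $b\ge2$ be largest with $8^b\le64P_2/P$. Then

$$g=\Omega(\log(2P_1/P)),\qquad b-1=\Omega(\log(2P_2/P)).$$

We have $r,N\le r_0$, so the automaton of lemma 7 has at most $m$ symbols. It has at most $\ell$ labels, and $1000r^2p\,8^b\le1/\varepsilon$. Since $(b-1)g\ge\max(b-1,g)$, the lemma gives

$$\log|\Gamma|=\Omega\Big(dP\,\log\frac{2\max(P_1,P_2)}{P}\Big).$$

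By (5), this is the required bound.

For the lower bound on grammars, take $m=\lfloor(n-1)^{1/3}\rfloor$. For large $n$ we have $\ell\le n\le2^{\sqrt m}$. Lemma 2 converts the automaton just constructed into a grammar with at most $n$ nonterminals and the same distribution. ∎

Because theorem 5 holds tree by tree, it can be applied to a grammar that is itself only an approximation. This gives a lower bound in which history-based automata no longer appear.

**Corollary 9** *For all large $m$ there is a consistent shift-reduce automaton $\mathcal A$, with at most $m$ symbols and four labels, such that every PCFG over those labels that is $m^{-3}$-close to $P_{\mathcal A}$ has $\Omega(m^3)$ nonterminals.*

**Proof:** Let $\varepsilon=m^{-3}$, and take the automaton from the proof of theorem 8 for $\ell=4$ and tolerance $2\varepsilon$. Suppose that $G$ has $n$ nonterminals and is $\varepsilon$-close to $P_{\mathcal A}$. Theorem 5 gives a history-based $M$ that $\varepsilon$-dominates $P_G$. Then $M$ is $2\varepsilon$-close to $P_{\mathcal A}$, so $\log|\Gamma|=\Omega(m^3)$.

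On the other hand, $\log|\Gamma|=O(\log\binom{n+K}{K})$ with $K=\Theta(m^3)$. If $n\le K$, then (5) gives $n\log(2K/n)=\Omega(K)$, which forces $n=\Omega(K)$. ∎

By lemma 2, this order of growth is optimal.

## 9 Conclusions

Guesses can be removed from any consistent shift-reduce automaton at an arbitrarily small loss per node. For fixed labels and fixed loss, the cost in size is polynomial. At high precision it is exponential, and the two formalisms then differ: a grammar with $n$ nonterminals has exponent $n$, while an automaton with $m$ symbols has exponent $m^3$. This is one precise sense in which they have the different inductive biases that AMP suggested.

Our upper bounds on divergence pass from trees to strings, since forgetting the tree cannot increase divergence. The lower bounds concern trees only. They do not address AMP's conjectures on concise translations that preserve only the string distribution. We have not tried to optimize the constant powers in theorem 8.
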